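\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vr}{\operatorname{vr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\pf}{\textbf{Proof: }}
\newcommand{\e}{\hfill$\blacksquare$}
\allowdisplaybreaks[4]
\begin{document}

\title{The Rate Region of List-Decodable Unequal Error Protection Codes in Euclidean Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unequal error protection (UEP) codes carry several messages that must survive errors of different sizes. We determine the asymptotic rate region of real, power-limited UEP codes against worst-case errors of bounded energy, under list decoding. The answer is a closed formula, valid for any fixed number of levels and all positive rates and noise powers. It also holds for unique decoding with a short secret key, and it gives the optimal power for prescribed Euclidean minimum distances within a factor of two. The converse is a sharp lower bound on the volume of a union of balls around a code. In the list-decoding model with at least two levels, UEP is always strictly better than optimal time-sharing (TS).
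\end{abstract}

\section{Introduction}\label{section1}
\subsection{Unequal Error Protection}
A single transmission often carries data of different importance, such as a control header and a payload. The transmitter may give each message its own block of coordinates, which is time-sharing (TS). It may protect everything at the highest level, which is equal error protection (EEP). Or it may encode the messages jointly with an unequal error protection (UEP) code. The basic question is how much the best joint encoding can gain.

Linear UEP codes were studied in \cite{MW,DR,BK}, and multilevel signal constellations in \cite{CS}. For general codes with two levels in Hamming space, bounds were given in \cite{BZZPP,BL}. Yao \textit{et al.} \cite{Yao} recently proved Gilbert--Varshamov (GV) bounds for UEP codes. Their enlargement bound gathers the codewords that share an important message, so that the union of the balls around them is small. Under certain conditions, their bounds exceed the GV bound for TS. This raises two questions. How small can such a union be? And how does the best UEP code compare with the best TS code?

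For random Gaussian noise, superposition coding \cite{Cover} is optimal by the converse of Bergmans \cite{Bergmans}. Gaussian broadcast with a jammer that does not see the codeword was studied in \cite{SG,HK}. For worst-case errors, the exact rate under a minimum distance constraint is unknown even for one level. Under list decoding, one level is understood: the capacity is $\frac12\log_2(P/N)$ for signal power $P$ and noise power $N$ \cite{ZVJS,ZV}. To our knowledge, the corresponding region was not known for two or more levels.

In this paper, we find this region. Let message $i$ have rate $R_i>0$ and be list decodable against every error of power at most $N_i$, where $N_1\ge\cdots\ge N_m>0$. Put
\begin{equation}\label{Q}
Q_i=4^{R_1+\cdots+R_i},\qquad Q_0=1,\qquad N_{m+1}=0 .
\end{equation}
Let $\psi$ be the largest convex function on $[1,Q_m]$ with $\psi(Q_i)\le N_{i+1}$ for $0\le i\le m$. We prove that the threshold for the transmit power is
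\begin{equation}\label{Pstar}
P^*(R_1^m,N_1^m)=N_1+\left(\int_1^{Q_m}\sqrt{-\psi'(q)}\,dq\right)^2 .
\end{equation}
Above $P^*$ constant list size suffices, and below $P^*$ exponential list size is necessary. We also find, for every radius, the least exponential order of the volume of the union of balls around a code with subexponential lists. Together with a comparison to optimal TS, this answers both questions for list decoding in Euclidean space. We make no claim about the Hamming metric.

The usual converse for one level lets the adversary imitate a Gaussian channel. For several levels this does not give \eqref{Pstar} (see Section \ref{section5}). Our converse applies the Brunn--Minkowski inequality to neighborhoods of certain averages of codewords. These neighborhoods lie inside the union of balls, but they expand faster than the balls do. Related one-scale inequalities between the entropy and the width of a set appear in \cite{BWO,Liu}.

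We write $a_i^j$ for $(a_i,\ldots,a_j)$. On $\R^n$ we use the normalized inner product $\langle x,y\rangle=\frac1n\sum_jx_jy_j$, so that $\|x\|^2$ is the power of $x$. Distances, unit vectors and closed balls $B(x,r)$ refer to this norm. The volume radius of a set $G$ is $\vr(G)=(\vol G/\vol B(0,1))^{1/n}$. The variance of a random vector $X$ is $\E\|X-\E X\|^2$. The parameters $m,R_1^m,N_1^m$ are fixed as $n\to\infty$.

Section \ref{section2} contains the definitions and tools. Section \ref{section3} proves the converse and the achievability, and then treats unique decoding. Section \ref{section4} compares UEP with TS and EEP, Section \ref{section5} gives numerical values, and Section \ref{section6} concludes.

\section{Preliminaries}\label{section2}
\begin{definition}\label{def}
Let $\mathcal A_i$ be a set of size $A_i=\lceil2^{nR_i}\rceil$. A UEP code with rates $R_1^m$ is a map
\[
C:\mathcal A_1\times\cdots\times\mathcal A_m\to\R^n .
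\]
It has power $P$ if $\|C(a)\|^2\le P$ for all $a$. It is $(N_1^m,L)$-list decodable on a set $\mathcal M$ of message tuples if
\[
\bigl|\{a_i: a\in\mathcal M,\ \|C(a)-y\|^2\le N_i\}\bigr|\le L
\]
for all $i$ and all $y\in\R^n$. If $\mathcal M$ is not mentioned, it is the whole product. The density of $\mathcal M$ is $|\mathcal M|/(A_1\cdots A_m)$, and
\[
U(\sigma):=\bigcup_{a\in\mathcal M}B(C(a),\sigma).
\]
\end{definition}

We view a prefix $v=a_1^i$ as a node of depth $i$ in a tree whose root $o$ is the empty prefix. There are $M_i=A_1\cdots A_i$ nodes of depth $i$. The ancestors of $v$ are its proper prefixes. The \textbf{cloud} $S_v$ is the set of codewords $C(a)$ with $a\in\mathcal M$ extending $v$.

We use two standard facts. The second is proved in Appendix \ref{app:beta}.
\begin{lemma}[Brunn--Minkowski \cite{Gardner}]\label{BM}
If $G\subset\R^n$ is a nonempty bounded Borel set and $\delta>0$, then
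\[
\vr(\{y:\dist(y,G)<\delta\})\ge\vr(G)+\delta .
\]
\end{lemma}

\begin{lemma}\label{beta}
Let $n>4m$ and $j\le m$. Let $e_1,\ldots,e_j$ be a uniformly random orthonormal system in a subspace of dimension at least $n-m$. For a fixed unit vector $\omega$ and $q>0$,
\[
\P\Bigl(1-\sum_{l\le j}\langle e_l,\omega\rangle^2\le q\Bigr)\le n^mq^{n/2-2m}.
\]
The same bound holds for a fixed orthonormal system and a uniformly random unit vector $\omega\in\R^n$.
\end{lemma}

Next we introduce the function that describes the smallest union of balls. For $t,\sigma>0$ let
\begin{equation}\label{Phi}
\mu(t)=\max_{0\le i\le m}\frac{t-N_{i+1}}{Q_i},\qquad
\Phi(\sigma)=\int_0^{\sigma^2}\frac{dt}{2\sqrt{\mu(t)}} .
\end{equation}
Write $h_i(\sigma)=\sqrt{\sigma^2-N_{i+1}}$. Let the vertices of the graph of $\psi$ be at $Q_{i_0},\ldots,Q_{i_k}$, where $0=i_0<\cdots<i_k=m$. Denote the slope of its $j$th piece by $-\lambda_j^2$, so that $\lambda_1>\cdots>\lambda_k>0$. Put $\lambda_0=\infty$, $\lambda_{k+1}=0$ and
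\[
\Lambda_j=\sum_{l=j}^k\lambda_l(Q_{i_l}-Q_{i_{l-1}}),\qquad \Lambda_{k+1}=0 .
\]
Thus $P^*=N_1+\Lambda_1^2$.

\begin{lemma}\label{calc}
(i) If $\sigma'\ge\sigma\ge\sqrt{N_{i+1}}$, then
\[
\Phi(\sigma')-\Phi(\sigma)\le\sqrt{Q_i}\,(h_i(\sigma')-h_i(\sigma)).
\]
In particular, $\Phi$ is $\sqrt{Q_m}$-Lipschitz.

(ii) If $\lambda_{j+1}^2\le\mu(\sigma^2)\le\lambda_j^2$ and $i=i_j$, then
\[
\mu(\sigma^2)=\frac{h_i(\sigma)^2}{Q_i},\qquad\Phi(\sigma)=\Lambda_{j+1}+\sqrt{Q_i}\,h_i(\sigma).
\]
In particular, $\Phi(\sigma)=\Lambda_1+h_0(\sigma)$ for $\sigma^2\ge N_1+\lambda_1^2$.

(iii) $\Phi(\sigma)$ and $P^*$ are continuous in $R_1^m$.
\end{lemma}
\pf Part (i) follows from $\mu(t)\ge(t-N_{i+1})/Q_i$.

For (ii), note that $\mu$ is the inverse of $\tau(x)=\min_i(N_{i+1}+xQ_i)$. This minimum is attained at $i_j$ when $\lambda_{j+1}^2\le x\le\lambda_j^2$. With $z=\sqrt{\mu(\sigma^2)}$, the substitution $t=\tau(s^2)$ gives
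\[
\Phi(\sigma)=\int_0^z\tau'(s^2)\,ds=Q_{i_j}z+\Lambda_{j+1}.
\]

For (iii), $\Phi(\sigma)$ is continuous by dominated convergence, since $\mu(t)\ge t/Q_m$. Then so is $\Lambda_1$, by (ii) and $\lambda_1^2\le N_1/(Q_1-1)$.\e

\section{Main Results}\label{section3}
Section \ref{3.A} proves a lower bound on the volume of $U(\sigma)$ and deduces the converse (Theorem \ref{converse}). Proposition \ref{core} supplies the geometric fact behind it, and Proposition \ref{step} is the induction step. Section \ref{3.B} constructs codes that meet both bounds (Theorem \ref{achieve}). Section \ref{3.C} treats unique decoding with a short key (Theorem \ref{key}) and minimum distances (Theorem \ref{mindist}).

\subsection{Converse Bound for UEP Codes}\label{3.A}
Let $C$ be $(N_1^m,L)$-list decodable on $\mathcal M$. For a node $v$ of depth $i$, define its \textbf{core}
\[
Z_v=\{\E X: X\text{ takes values in }S_v\text{ and has variance }N_{i+1}\}.
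\]
This set is compact, and it equals $S_v$ if $v$ is a leaf. Put
\[
f_v(y)=\sqrt{\dist(y,Z_v)^2+N_{i+1}} .
\]
The function $f_v$ is $1$-Lipschitz, or identically $\infty$ if $Z_v$ is empty.

\begin{proposition}\label{core}
For every node $v$ and every $y\in\R^n$:
\begin{enumerate}
\item $\dist(y,S_v)\le f_v(y)$.
\item If $\sigma<f_v(y)$, then at most $L$ children $u$ of $v$ satisfy $\dist(y,S_u)\le\sigma$.
\item If $C$ has power $P$, then $\|z\|^2\le P-N_1$ for all $z\in Z_o$.
\end{enumerate}
\end{proposition}
\pf If $X$ has mean $z$ and variance $V$, then
\begin{equation}\label{var}
\E\|y-X\|^2=\|y-z\|^2+V .
\end{equation}
This gives 1), and with $y=0$ it gives 3).

For 2), let $v$ have depth $i<m$. Suppose that $x_0,\ldots,x_L\in B(y,\sigma)$ belong to the clouds of $L+1$ different children. Choose a distribution $\pi$ on these points with the largest variance $V^*$, and let $z^*$ be its mean. Mixing $\pi$ with mass $t$ at $x_j$ gives variance
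\[
(1-t)V^*+t(1-t)\|x_j-z^*\|^2 .
\]
Its derivative at $t=0$ is not positive, so $\|x_j-z^*\|^2\le V^*$ for all $j$. List decodability at level $i+1$ now forces $V^*>N_{i+1}$.

A point mass has variance zero. By continuity, some distribution on $x_0,\ldots,x_L$ therefore has variance exactly $N_{i+1}$. Its mean lies in $Z_v$, and \eqref{var} gives $f_v(y)\le\sigma$, a contradiction.\e

Define the \textbf{free region} of $v$ by
\[
F_v(\sigma)=\{y: f_v(y)\le\sigma<f_w(y)\text{ for all ancestors $w$ of $v$}\}.
\]
It is a Borel subset of $U(\sigma)$. Fix $y$ and consider the nodes $v$ of depth $i$ with $y\in F_v(\sigma)$, together with their ancestors. By 1) and 2), every node of this tree has at most $L$ children in it. Hence
\begin{equation}\label{mult}
|\{v\text{ of depth }i: y\in F_v(\sigma)\}|\le L^m .
\end{equation}

Now take a sequence of such codes with $n\to\infty$ and $L=2^{o(n)}$. For $x>0$, call $(i,\sigma,x)$ \textbf{reachable} along the sequence if
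\[
\sqrt{Q_i}\,\vr(F_v(\sigma))\ge x-o(1)
\]
holds uniformly for a fraction $2^{-o(n)}$ of the nodes $v$ of depth $i$. This implies $\sigma^2\ge N_{i+1}$. Since $M_i\ge Q_i^{n/2}$, it also implies, by \eqref{mult},
\begin{equation}\label{Ux}
\vr(U(\sigma))\ge x-o(1).
\end{equation}

The next proposition says that free regions either keep expanding or pass their total volume to their ancestors.

\begin{proposition}\label{step}
Let $(i,\sigma,x)$ be reachable and $\delta>0$. Along a subsequence, one of the following is reachable:
\begin{enumerate}
\item[(a)] $(i,\sigma',x+\sqrt{Q_i}\,\delta)$, where $h_i(\sigma')=h_i(\sigma)+\delta$;
\item[(b)] $(j,\sigma+2\delta,x)$ for some $j<i$.
\end{enumerate}
In case (a), $\sigma<\sigma'\le\sigma+\delta$.
\end{proposition}
\pf The last claim holds because $t\mapsto\sqrt{t^2+N_{i+1}}$ is increasing and $1$-Lipschitz for $t\ge0$.

For $y\in F_v(\sigma)$, let $j(v,y)$ be the least $j\le i$ such that the prefix $w$ of $v$ of length $j$ has $f_w(y)\le\sigma+2\delta$. It exists, since $j=i$ qualifies. Apply the pigeonhole principle to $y$, then to $v$, then to $n$. We obtain a value $j$ and a subsequence along which the sets
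\[
G_v=\{y\in F_v(\sigma): j(v,y)=j\}
\]
satisfy $\sqrt{Q_i}\,\vr(G_v)\ge x-o(1)$ for a fraction $\eta=2^{-o(n)}$ of the nodes of depth $i$. Call these nodes good.

Suppose $j=i$, and let $\dist(y',G_v)<\delta$. Then $\dist(y',Z_v)\le h_i(\sigma)+\delta$, so $f_v(y')\le\sigma'$. Every ancestor $w$ has $f_w>\sigma+2\delta$ on $G_v$, so $f_w(y')>\sigma+\delta\ge\sigma'$. Thus $y'\in F_v(\sigma')$, and Lemma \ref{BM} gives (a).

Suppose $j<i$. By the minimality of $j(v,y)$, we have $G_v\subset F_w(\sigma+2\delta)$, where $w$ is the prefix of $v$ of length $j$. For at least a fraction $\eta/2$ of the nodes $w$ of depth $j$, at least a fraction $\eta/2$ of their descendants of depth $i$ are good. For these $w$, \eqref{mult} gives
\[
\vol F_w(\sigma+2\delta)\ge\frac{\eta}{2L^m}\left(\frac{Q_i}{Q_j}\right)^{n/2}\min_{v\text{ good}}\vol G_v .
\]
Taking $n$th roots gives (b).\e

\begin{theorem}\label{converse}
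Consider a sequence of codes with rates $R_1^m$ and $n\to\infty$, each $(N_1^m,2^{o(n)})$-list decodable on a set of density $2^{-o(n)}$.
\begin{enumerate}
\item For every $\sigma>0$, $\liminf\vr(U(\sigma))\ge\Phi(\sigma)$.
\item If the codes have power $P$, then $P\ge P^*$.
\end{enumerate}
Consequently, for each $P<P^*$ there is $\gamma>0$ such that, for all large $n$, no code with rates $R_1^m$ and power $P$ is $(N_1^m,2^{\gamma n})$-list decodable on a set of density at least $2^{-\gamma n}$.
\end{theorem}
\pf Fix $\delta>0$ and $0<\sigma_0<\sqrt{N_m}$. Every node $w$ that is not a leaf has $f_w\ge\sqrt{N_m}$. Hence $F_a(\sigma_0)=B(C(a),\sigma_0)$ for $a\in\mathcal M$, and $(m,\sigma_0,\sqrt{Q_m}\,\sigma_0)$ is reachable.

Apply Proposition \ref{step} repeatedly, passing to a further subsequence each time. Case (b) occurs at most $m$ times. So the radius $\sigma$ tends to infinity, in increments of at most $2\delta$.

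By Lemma \ref{calc}(i), the difference $x-\Phi(\sigma)$ is nonnegative at the start and does not decrease in case (a). In case (b) it decreases by at most $2\delta\sqrt{Q_m}$. Every triple obtained therefore satisfies
\begin{equation}\label{inv}
x\ge\Phi(\sigma)-2m\delta\sqrt{Q_m}.
\end{equation}

To prove 1) at radius $\sigma^*$, choose $\sigma_0\le\sigma^*$ and take the last triple with $\sigma\le\sigma^*$. By \eqref{Ux} and \eqref{inv},
\[
\vr(U(\sigma^*))\ge\Phi(\sigma^*)-2(m+1)\delta\sqrt{Q_m}-o(1)
\]
along a subsequence. We may start from a subsequence that attains the lower limit, and $\delta$ is arbitrary. This proves 1).

For 2), we first show that depth $0$ is reached. As long as the depth is positive, case (a) increases $x$ by at least $\sqrt{Q_1}(\sigma'-\sigma)$. Hence $x\ge\sqrt{Q_1}(\sigma-2m\delta)$. On the other hand, $U(\sigma)\subset B(0,\sqrt P+\sigma)$, so $x\le\sqrt P+\sigma$ by \eqref{Ux}. Since $Q_1>1$, these bounds conflict for large $\sigma$.

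We thus obtain a reachable triple $(0,\sigma,x)$ with $\sigma^2\ge N_1+\lambda_1^2$. In particular $Z_o$ is nonempty. By part 3) of Proposition \ref{core}, $P\ge N_1$ and
\[
F_o(\sigma)\subset B\bigl(0,\sqrt{P-N_1}+h_0(\sigma)\bigr).
\]
With \eqref{inv} and Lemma \ref{calc}(ii), this gives
\[
\sqrt{P-N_1}+h_0(\sigma)\ge x\ge\Lambda_1+h_0(\sigma)-2m\delta\sqrt{Q_m}.
\]
Letting $\delta\to0$ proves 2).

If the last assertion failed, codes with $\gamma\to0$ and $n\to\infty$ would form a sequence contradicting 2).\e

\subsection{Achievability Bound}\label{3.B}
We use a superposition code in which each layer is orthogonal to the earlier layers of the same codeword. Trees of orthogonal increments are familiar from spherical spin glasses \cite{Subag}. Counting nodes at every depth, with a convex hull in the answer, goes back to the generalized random energy model \cite{Derrida}.

\begin{theorem}\label{achieve}
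Let $P>P^*$. There is a constant $L$ such that, for all large $n$, an $(N_1^m,L)$-list decodable code with rates $R_1^m$ and power $P$ exists. Given also $\sigma,\zeta>0$, the constant and the codes can be chosen so that $\vr(U(\sigma))\le\Phi(\sigma)+\zeta$.
\end{theorem}
\pf We proceed in five steps.

\textit{1) Reduction.} We design the code for the rates $R_i+2\epsilon$, with $0<\epsilon<1$ small. In the rest of this proof, $Q_i,\psi,\lambda_j,\Lambda_j,\Phi$ and $P^*$ refer to these design rates. By Lemma \ref{calc}(iii), it suffices to obtain power $P^*$ and $\vr(U(\sigma))\le\Phi(\sigma)+o(1)$.

Merge the messages $i_{j-1}+1,\ldots,i_j$ into one message, protected against the largest of their noise powers. This strengthens the requirement and changes neither $\psi$ nor $\Phi$. After renumbering, there are $k$ levels, $i_j=j$, and for large $n$
\begin{equation}\label{sizes}
\lambda_j^2=\frac{N_j-N_{j+1}}{Q_j-Q_{j-1}},\qquad A_j\le2^{-\epsilon n}\left(\frac{Q_j}{Q_{j-1}}\right)^{n/2}.
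\end{equation}

\textit{2) Construction.} For $1\le j\le k$ put
\[
b_j=\Lambda_j+Q_{j-1}\lambda_j=\Lambda_{j+1}+Q_j\lambda_j,\quad s_j=\frac1{Q_{j-1}}-\frac1{Q_j}.
\]
Let $b_{k+1}=0$, and let $c_i=\Lambda_{i+1}/\sqrt{Q_i}$ for $0\le i\le k$. The two expressions for $b_j$ give
\begin{align}
b_j-b_{j+1}&=Q_j(\lambda_j-\lambda_{j+1})>0,\label{I1}\\
b_js_j&=\Lambda_j/Q_{j-1}-\Lambda_{j+1}/Q_j,\label{I2}\\
b_j^2s_j&=(c_{j-1}^2+N_j)-(c_j^2+N_{j+1}).\label{I3}
\end{align}

Going down the tree, give each node $v\ne o$ a unit vector $e_v$. It is chosen with fresh randomness, uniformly among the unit vectors orthogonal to those of its ancestors. For $v=a_1^i$ put
\[
x_v=\sum_{j=1}^ib_j\sqrt{s_j}\,e_{a_1^j},
\]
and let $C(a)=x_a$. By \eqref{I3},
\begin{equation}\label{sphere}
\|x-x_v\|^2=c_i^2+N_{i+1}\quad\text{for all }x\in S_v .
\end{equation}
Taking $v=o$ shows that the power is $P^*$.

\textit{3) A correlation bound.} Fix $v$ of depth $i<k$ and a unit vector $\omega$. For a descendant $u=a_1^j$ of $v$, put
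\[
T_u(\omega)=\sum_{l=i+1}^j\langle e_{a_1^l},\omega\rangle^2 .
\]
We claim the following for $0<\theta\le1$. If $a$ extends $v$ and
\begin{equation}\label{corr}
\langle C(a)-x_v,\omega\rangle\ge c_i+\tfrac12\sqrt{Q_i}\,\lambda_{i+1}(1-\theta^2),
\end{equation}
then some prefix $u=a_1^j$ with $j>i$ satisfies
\begin{equation}\label{rare}
1-T_u(\omega)\le\theta^2Q_i/Q_j .
\end{equation}

To see this, write $t_j=\langle e_{a_1^j},\omega\rangle$. By $2\sqrt{Q_is_j}\,t_j\le t_j^2+Q_is_j$ and \eqref{I2},
\[
\sum_{j>i}b_j\sqrt{s_j}\,t_j\le c_i+\frac1{2\sqrt{Q_i}}\sum_{j>i}b_j(t_j^2-Q_is_j).
\]
If \eqref{rare} fails for all $j>i$, then
\[
\sum_{l=i+1}^j(t_l^2-Q_is_l)<(1-\theta^2)\frac{Q_i}{Q_j}\quad\text{for all }j>i.
\]
Summation by parts and \eqref{I1} then give
\[
\sum_{j>i}b_j(t_j^2-Q_is_j)<(1-\theta^2)Q_i\lambda_{i+1},
\]
which contradicts \eqref{corr}.

\textit{4) List size.} Let $y=x_v+\ell\omega$ with $\ell\ge0$ and $\|\omega\|=1$. Suppose that $a$ extends $v$ and $\|C(a)-y\|^2\le N_{i+1}$. Since $c_i>0$, \eqref{sphere} gives $\ell>0$ and
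\[
\langle C(a)-x_v,\omega\rangle\ge\frac{c_i^2+\ell^2}{2\ell}\ge c_i .
\]
So \eqref{rare} holds with $\theta=1$ for a prefix $u=a_1^j$.

Let $\eta=(2^\epsilon-1)/(2Q_k)$, and fix an $\eta$-net of the unit sphere with at most $(3/\eta)^n$ points. The function $T_u$ is $2$-Lipschitz on the sphere. Hence the net point $\omega'$ nearest to $\omega$ satisfies
\begin{equation}\label{bad}
1-T_u(\omega')\le2^\epsilon Q_i/Q_j .
\end{equation}

Call a child of $v$ bad for $\omega'$ if it, or one of its descendants, satisfies \eqref{bad}. Given the vectors on the path to $v$, the children are bad independently. By Lemma \ref{beta} and \eqref{sizes}, the conditional expected number of bad children is at most
\[
\sum_{j>i}\frac{M_j}{M_i}\,n^m\left(\frac{2^\epsilon Q_i}{Q_j}\right)^{n/2-2m}\le2^{-\epsilon n/3}
\]
for large $n$. So at least $L_0$ children are bad with probability at most $2^{-\epsilon nL_0/3}$.

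There are only $2^{O(n)}$ pairs $(v,\omega')$. For a large constant $L_0$, some realization therefore has fewer than $L_0$ bad children for every pair. In this realization, any ball of squared radius $N_{i+1}$ meets the clouds of fewer than $L_0$ children of any node of depth $i$. Since $N_j\le N_{i+1}$ for $i<j$, a ball of squared radius $N_j$ meets the clouds of at most $L_0^j$ nodes of depth $j$. We take $L=L_0^k$.

\textit{5) Volume.} Choose $i$ with $\lambda_{i+1}^2\le\mu(\sigma^2)\le\lambda_i^2$. Put $h=h_i(\sigma)$ and $\rho=c_i+h$. By Lemma \ref{calc}(ii),
\[
h\ge\sqrt{Q_i}\,\lambda_{i+1},\qquad\Phi(\sigma)=\sqrt{Q_i}\,\rho .
\]
As $M_i\le Q_i^{n/2}$, it suffices to show that the $\sigma$-neighborhood of each cloud $S_v$ of depth $i$ has volume at most $n^{O(1)}\vol B(0,\rho)$. This is trivial for $i=k$, so let $i<k$.

Suppose that $x_v+\ell\omega$ is within $\sigma$ of $x\in S_v$, where $\ell>\rho$, and put $\theta=\rho/\ell$. By \eqref{sphere}, $\ell\le\sqrt{P^*}+\sigma$ and
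\begin{align*}
\langle x-x_v,\omega\rangle&\ge c_i+\frac{(\ell-\rho)(\ell-\rho+2h)}{2\ell}\\
&\ge c_i+h(1-\theta).
\end{align*}
This implies \eqref{corr}, so some descendant of $v$ satisfies \eqref{rare}. By Lemma \ref{beta} and \eqref{sizes}, the fraction of directions $\omega$ for which this happens is at most $n^{O(1)}(\rho/\ell)^n$, uniformly in $\ell$. Integration in polar coordinates gives the required volume bound.\e

Theorems \ref{converse} and \ref{achieve} show that, up to its boundary, the rate region at power $P$ is $\{R_1^m:P^*(R_1^m,N_1^m)\le P\}$. For $m=1$ we recover $P^*=N_14^{R_1}$. For $m=2$, the graph of $\psi$ has one or two pieces, which gives the following.

\begin{corollary}\label{two}
Let $m=2$. If $N_2\ge N_1(Q_2-Q_1)/(Q_2-1)$, then $P^*=N_1Q_2$. Otherwise,
\[
P^*=N_1+\Bigl(\sqrt{(N_1-N_2)(Q_1-1)}+\sqrt{N_2(Q_2-Q_1)}\Bigr)^2 .
\]
\end{corollary}

\subsection{Unique Decoding}\label{3.C}
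First suppose that the encoder and the decoders share a uniform key $\kappa\in\mathcal K$. The codeword $x=C(a,\kappa)$ always satisfies $\|x\|^2\le P$, and $a$ is uniform and independent of $\kappa$. The adversary knows the code and sees $(a,x)$, but not $\kappa$. At level $i$ it chooses $y$ with $\|y-x\|^2\le N_i$, and the decoder outputs a single estimate of $a_i$ as a function of $(y,\kappa)$. Let $p_i$ be the largest error probability that an adversary can cause at level $i$.

\begin{theorem}\label{key}
If $P>P^*$, there are keyed codes with rates $R_1^m$, power $P$ and $\log_2|\mathcal K|=O(\log n)$ such that all $p_i\to0$. If $P<P^*$ and $\log_2|\mathcal K|=o(n)$, then every sequence of keyed codes with these rates and power has $\liminf\sum_ip_i\ge1$.
\end{theorem}
\pf For achievability, we prune the lists by authentication, following the idea of Langberg \cite{Langberg}. Take a prime $q\in[n^2,2n^2]$. Represent the values of $a_i$ by distinct polynomials $g_{a_i}$ over $\mathbb F_q$ of degree $O(n)$ with zero constant term.

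The key consists of independent uniform pairs $(\xi_i,\beta_i)\in\mathbb F_q^2$. Append the tag $\beta_i+g_{a_i}(\xi_i)$ to $a_i$, and encode the tagged messages by Theorem \ref{achieve} with slightly larger rates. Decoder $i$ outputs a member of its list whose tag is valid.

The messages and tags, and hence the list, are independent of $\xi_i$. A member with a wrong message is valid only if $\xi_i$ is a root of a nonzero polynomial of degree $O(n)$ that is determined by them. Thus $p_i=O(L/n)$.

For the converse, take $\gamma$ from Theorem \ref{converse} and let $L=\lfloor2^{\gamma n}\rfloor$. Call each distinct pair $(a,C(a,\kappa))$ an item. While possible, choose a level $i$, a point $y$, and $L+1$ remaining items that have distinct $a_i$ and codewords in $B(y,\sqrt{N_i})$. Remove these items as a group.

For each key, the code is list decodable on the tuples whose items remain. So the transmitted item lies in a group with probability at least $1-2^{-\gamma n}$. In that case, the adversary at the level of the group presents its point $y$.

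A group accounts for at least $L+1$ of the equally likely pairs $(a,\kappa)$. For each key, the decoder is correct on at most one of them. Hence
\[
\sum_ip_i\ge1-2^{-\gamma n}-|\mathcal K|/(L+1)\to1 .
\]
\e

Next we consider the Euclidean version of the codes of \cite{Yao}, with neither lists nor keys. Given $d_1\ge\cdots\ge d_m>0$, we require $\|C(a)-C(a')\|\ge d_i$ whenever $a_i\ne a_i'$. Let $P^{\rm dist}$ be the infimum of the powers for which such codes with rates $R_1^m$ exist for all large $n$.

\begin{theorem}\label{mindist}
If $P^*$ is evaluated at $N_i=d_i^2$, then
\[
\tfrac12P^*\le P^{\rm dist}\le P^* .
\]
\end{theorem}
\pf The lower bound uses the classical Rankin--Johnson argument. Take $L$ points at mutual distance at least $d$ in a ball of squared radius $N$. The uniform distribution on them has variance at least $(1-1/L)d^2/2$, and at most $N$ by \eqref{var}. So a code with distances $d_1^m$ is list decodable for the noise powers $(1-\epsilon)d_i^2/2$, with list size at most $1/\epsilon$. Since \eqref{Pstar} is homogeneous of degree one in $N_1^m$, Theorem \ref{converse} gives $P^{\rm dist}\ge(1-\epsilon)P^*/2$.

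For the upper bound, let $P>P^*$. Take a code from Theorem \ref{achieve} with power $P$ and rates $R_i+\epsilon$. Mark each node other than the root independently with probability $p=1/(2mL)$.

Call $a$ clean if all its nonempty prefixes are marked and, for each $i$, no sibling $u\ne a_1^i$ of $a_1^i$ with $\dist(C(a),S_u)\le d_i$ is marked. There are at most $mL$ such siblings in total, so $a$ is clean with probability at least $\eta=p^m/2$. Fix a marking in which the clean tuples have density at least $\eta$. If two clean tuples first differ at level $i$, their codewords are more than $d_i$ apart.

Keep only the tree spanned by the clean tuples. For $i=m,\ldots,1$ in turn, delete each node of depth $i-1$ that has fewer than $\eta A_i/(2m)$ remaining children, together with its subtree. Each round removes tuples of density at most $\eta/(2m)$, so a nonempty tree remains.

For large $n$, we can now select $\lceil2^{nR_i}\rceil$ children of each remaining node of depth $i-1$ and relabel them. If two of the new tuples differ at level $j$, they first differ at some level $i\le j$. Their distance then exceeds $d_i\ge d_j$.\e

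\section{Comparison between UEP and Time-sharing}\label{section4}
\subsection{Time-sharing codes}
A TS code sends message $i$ by a separate code on a fraction $\alpha_i>0$ of the coordinates, where $\sum_i\alpha_i=1$. The adversary at level $i$ can spend all its energy on that block. By the one-level result, the threshold for the contribution of this block to the power is $N_i4^{R_i/\alpha_i}$. The threshold for list-decodable TS codes is therefore
\begin{equation}\label{TS}
P^{TS}=\min_{\alpha_1^m}\sum_{i=1}^mN_i4^{R_i/\alpha_i}.
\end{equation}
The minimum is attained, since the sum diverges as any $\alpha_i\to0$. An EEP code protects all messages against $N_1$, and its threshold is $P^{EEP}=N_1Q_m$.

\subsection{Theoretical comparison of UEP and TS}
All three quantities are exact thresholds, so the next theorem compares optimal codes.

\begin{theorem}\label{compare}
Let $m\ge2$. For all positive rates and noise powers, $P^*<P^{TS}$. Moreover $P^*\le P^{EEP}$, with equality if and only if
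\begin{equation}\label{chord}
N_{i+1}\ge N_1\frac{Q_m-Q_i}{Q_m-1}\quad\text{for all }1\le i<m .
\end{equation}
\end{theorem}
\pf Take a minimizer in \eqref{TS}. Put $E_i=4^{R_i/\alpha_i}$, $D_0=0$ and $D_i=E_1+\cdots+E_i-1$ for $i\ge1$. Let $D(q)=D_i$ for $Q_{i-1}<q<Q_i$. Summation by parts gives
\begin{align*}
\int_1^{Q_m}(-\psi'(q))D(q)\,dq&=\sum_{i=1}^m\psi(Q_{i-1})(D_i-D_{i-1})\\
&\le P^{TS}-N_1 .
\end{align*}
We show in Appendix \ref{app:TS} that
\begin{equation}\label{less1}
\int_1^{Q_m}\frac{dq}{D(q)}=\sum_{i=1}^m\frac{Q_i-Q_{i-1}}{D_i}<1 .
\end{equation}
The Cauchy--Schwarz inequality now gives $\Lambda_1^2<P^{TS}-N_1$.

With a constant weight, the same inequality gives $\Lambda_1^2\le N_1(Q_m-1)$. Equality holds exactly when $\psi$ is affine, which is condition \eqref{chord}.\e

\begin{remark}
By \eqref{chord}, lowering the protection of the less important messages saves no power until a threshold is crossed. Random noise behaves differently. For Gaussian noise variances $\nu_1\ge\cdots\ge\nu_m$, the required power is $\sum_i\nu_i(Q_i-Q_{i-1})$ \cite{Bergmans}, which is strictly increasing in every $\nu_i$.
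\end{remark}

\section{Numerical Results}\label{section5}
Table \ref{table} evaluates the formulas for two levels. It also lists a benchmark $P^G$ that comes from the usual one-level attack. In that attack, the adversary scales the codeword by $1-N_i/P$ and adds Gaussian noise of variance $N_i(1-N_i/P)$. This imitates a Gaussian channel with $\nu_i=PN_i/(P-N_i)$. Accordingly, $P^G$ is the root $P>N_1$ of
\[
\sum_{i=1}^m\frac{N_i(Q_i-Q_{i-1})}{P-N_i}=1 .
\]

\begin{table}[t]
\centering
\caption{Power thresholds for $R_1=R_2=1$ and $N_1=1$}
\label{table}
\begin{tabular}{|c|c|c|c|c|}
\hline
$N_2$&$P^G$&$P^*$&$P^{EEP}$&$P^{TS}$\\\hline
0.80&13.4&16.0&16&28.7\\\hline
0.50&9.7&14.5&16&23.2\\\hline
0.25&6.6&11.4&16&17.7\\\hline
0.05&4.5&7.1&16&11.1\\\hline
0.01&4.1&5.3&16&8.2\\\hline
\end{tabular}
\end{table}

The first row is the threshold of Corollary \ref{two}. Below it, UEP improves on both TS and EEP. In every row $P^*$ is well above $P^G$. So imitating a Gaussian channel, which is an optimal attack for one level, is not optimal in general for two.

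\section{Conclusion}\label{section6}
We determined the rate region of list-decodable UEP codes in Euclidean space for any fixed number of levels, together with the least volume radius of the union of balls around such a code. Both are governed by the lower convex hull of the points $(Q_i,N_{i+1})$. With at least two levels, optimal UEP always beats TS, and it beats EEP exactly when this hull has a corner. The factor of two for minimum distances remains open, since closing it would include the classical problem of spherical codes. The proof of Proposition \ref{core} relies on the Euclidean identity \eqref{var}, and we have not obtained an analogous formula for the Hamming metric.

\begin{appendix}
\subsection{Proof of Lemma \ref{beta}}\label{app:beta}
We may assume $q\le1$. Let $n'$ be the dimension of the subspace. Replacing $\omega$ by a unit vector along its projection onto the subspace can only increase the probability. By rotation invariance, we may then fix the system and let $\omega$ be uniform.

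Extending the system to $2m$ vectors again increases the probability. The variable in question then has the Beta distribution with parameters $r=n'/2-m$ and $m$. It is at most $q$ with probability at most
\[
\frac{\Gamma(r+m)}{\Gamma(r)\Gamma(m)}\int_0^qx^{r-1}dx\le n^mq^r\le n^mq^{n/2-2m}.
\]
\e

\subsection{Proof of \eqref{less1}}\label{app:TS}
For $0\le\beta\le1$, the function $g_\beta(E)=(E^\beta-1)/(E-1)$ is nonincreasing in $E>1$, by the concavity of $E^\beta$. Put $H_i=\max_{j\le i}E_j$, $\beta_i=\sum_{j>i}\alpha_j$ and
\[
r_i=1-\sum_{j\le i}\frac{Q_j-Q_{j-1}}{D_j}.
\]
We show by induction that $r_i\ge Q_ig_{\beta_i}(H_i)$, with strict inequality for $i\ge2$. Equality holds for $i=1$. For $i\ge2$, we have $Q_i=Q_{i-1}E_i^{\alpha_i}$ and $D_i>H_i-1$. Hence
\begin{align*}
r_i&\ge Q_{i-1}\left(g_{\beta_{i-1}}(H_{i-1})-\frac{E_i^{\alpha_i}-1}{D_i}\right)\\
&>Q_{i-1}\bigl(g_{\beta_{i-1}}(H_i)-g_{\alpha_i}(H_i)\bigr)\\
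&=Q_{i-1}H_i^{\alpha_i}g_{\beta_i}(H_i)\ge Q_ig_{\beta_i}(H_i).
\end{align*}
Since $\beta_m=0$, we obtain $r_m>0$.\e
\end{appendix}

\end{document}
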